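# The Replicator Dynamic Need Not Converge in Generic Three-Player Games of Perfect Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a generic two-player game of perfect information, every interior trajectory of the replicator dynamic converges to a Nash equilibrium (Cressman and Schlag). We show that this fails with three players. For an open set of payoffs on a tree without chance moves, some interior trajectories pass through non-equilibrium outcomes forever. Their initial states form a set of Hausdorff codimension at most one. The construction uses correlation between one player's choices at different nodes. For generic games with any number of players and no chance moves, we also characterize the interior trajectories that converge. The only obstacle is a node towards which every player plays for an infinite total time, while the opponents of its owner do so jointly for only a finite total time.

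Keywords: perfect information, replicator dynamics, convergence, backwards induction, Centipede Game.

JEL classification numbers: C72, C73.

## 1 Introduction

Games of perfect information are among the few classes of games in which evolution is known to settle down. Cressman and Schlag (1995, Theorem 2) prove that, with two players and no payoff ties, every interior trajectory of the replicator dynamic converges to a Nash equilibrium. The limit need not be the backwards induction solution, but the proof is itself a backwards induction. Behavior at a last decision node can only improve, so it settles. The preceding node then faces a fixed problem, and so on up the tree.

The number of players plays no visible role in this reasoning. It enters the proof through one device. Cressman and Schlag discard the strategies whose frequency has a finite integral over time and work in the remaining tree, $\Gamma'$. With two players, the owner of a node of $\Gamma'$ has an opponent who plays towards that node for an infinite total time, so selection there never runs out. With three players the owner has two opponents. Each may play towards the node for an infinite time although they almost never do so together. We call such a node *untested*. Can the replicator dynamic itself produce an untested node, and does it matter if it does?

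The answer to both questions is yes. Theorem 1 shows that, in a generic game with any number of players and no chance moves, an interior trajectory converges if and only if it has no untested node. Equivalently, $\Gamma'$ is a single path. Our main result, Theorem 2, gives an open set of three-player games with interior trajectories that do not converge. These trajectories come arbitrarily close to the backwards induction outcome and then leave it again, infinitely often and without any mutation. The restriction to two players in the convergence theorem is therefore sharp.

Related work on other adjustment processes points the opposite way. Xu (2016) proves that the continuous-time best response dynamic converges to a Nash equilibrium component in every finite generic game of perfect information. He also shows that interior approximate best response trajectories are near equilibrium most of the time. Le Roux and Pauly (2019) obtain termination for "lazy" improvements of pure strategies. Hart (2002) selects backwards induction in a model with mutation and large finite populations. The contrast with the first of these results is notable because the replicator and best response dynamics are closely related (Gaunersdorfer and Hofbauer, 1995; Hofbauer et al., 2009).

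Several ingredients below have precedents. The comparison in Lemma 1 adapts the method of Cressman and Schlag. It is known that correlation between a player's choices at different nodes can alter the dynamic (Chamberland and Cressman, 2000; Cressman, 2003), an effect that geneticists call hitch-hiking (Maynard Smith and Haigh, 1974). Piecewise linear approximation of log frequencies and shooting by nested intervals are standard tools.

Section 2 characterizes convergence. Section 3 presents the counterexample and Section 4 constructs its trajectories. Section 5 concludes. The longer calculations are in Appendix A.

## 2 Convergence and Untested Nodes

Let $\Gamma$ be a finite $N$-player game of perfect information without chance moves. It is *generic* if no player has the same payoff at two different leaves. Let $p_i(s)$ be the frequency of the pure strategy $s$ in population $i$. The replicator dynamic is

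$$\dot p_i(s)=p_i(s)\,[\,u_i(s,p_{-i})-u_i(p)\,]. \tag{1}$$

We merge strategies that differ only at nodes they themselves exclude. This loses nothing, since such duplicates keep constant ratios and their total frequency obeys (1).

Fix an interior trajectory. For a node $v$, let $\rho_i(v)$ be the total frequency of those strategies of player $i$ that make all of $i$'s moves on the path to $v$. Put $\rho_{-i}(v)=\prod_{j\ne i}\rho_j(v)$. These are functions of time. Throughout, $K$ denotes a constant that may change from line to line.

**Definition 1** *The tree $\Gamma'$ consists of the nodes $v$ with $\int_0^\infty\rho_i(v)\,dt=\infty$ for every player $i$. A decision node $v\in\Gamma'$ of player $i$ is untested if $\int_0^\infty\rho_{-i}(v)\,dt<\infty$.*

For two players, $\Gamma'$ is the tree in Definition 1 of Cressman and Schlag. It contains the root, and each of its decision nodes has a successor in $\Gamma'$. A move of player $i$ changes only $\rho_i$. Hence, if such a move leads from $\Gamma'$ to a node $y\notin\Gamma'$, then $\rho_i(y)$ is integrable.

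**Theorem 1** *For an interior trajectory of a generic game, the following are equivalent:*

*(i) The trajectory converges.*

*(ii) $\Gamma'$ is a single path.*

*(iii) $\Gamma'$ has no untested node.*

A limit is necessarily a Nash equilibrium, since a strictly better reply to it would eventually grow exponentially.

For the proof, call $g\ge 0$ *negligible relative to* $\rho$ if $g\le\varepsilon\rho+g_0$, where $\varepsilon(t)\to0$ and $g_0\geq 0$ is integrable. A *departure* from a path is a node off the path whose immediate predecessor lies on it.

**Lemma 1** *Let $v$ be a node of player $j$, and let $z,z'$ be leaves following $v$ with $\gamma=u_j(z')-u_j(z)>0$. Let $\delta$ be the sum of $\rho_{-j}(y)$ over all departures $y$, by players other than $j$, from the path from $v$ to $z$ or the path from $v$ to $z'$. If $\delta$ is negligible relative to $\rho_{-j}(v)$, then*

$$\rho_j(z)\le K\rho_j(v)\exp\Big(-\frac\gamma2\int_0^t\rho_{-j}(v)\Big).$$

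**Proof.** Let $s$ be a strategy of $j$ consistent with $z$. Let $s'$ be consistent with $z'$ and agree with $s$ outside the subgame at $v$. Then

$$\frac{d}{dt}\log\frac{p_j(s')}{p_j(s)}=u_j(s',p_{-j})-u_j(s,p_{-j})\ge\gamma\rho_{-j}(v)-K\delta .$$

Integrate, use $p_j(s')\le\rho_j(v)$, and sum over $s$. ■

**Proof.** (of Theorem 1) *(ii) implies (i) and (iii).* The total frequency $e(t)$ of the strategies that depart from the path $\Gamma'$ is integrable. By (1), $|\dot p_i(s)|\le Ke(t)$ for all $i$ and $s$. So the trajectory converges, $e(t)\to0$, and $\rho_{-i}(v)\to1$ on the path.

*(iii) implies (ii).* For $v\in\Gamma'$, let $z(v)$ be the leaf reached from $v$ by backwards induction in $\Gamma'$. Suppose that $v$ belongs to $j$ and that $y$ is a successor of $v$ not leading to $z(v)$. We claim that $\rho_j(y)$ is negligible relative to $\rho_j(v)$.

This is clear if $y\notin\Gamma'$. Otherwise, assume the claim at all later nodes of $\Gamma'$. Then Lemma 1 applies with $z=z(y)$ and $z'=z(v)$. Since $\int_0^\infty\rho_{-j}(v)=\infty$, it gives $\rho_j(z(y))/\rho_j(v)\to0$. The difference $\rho_j(y)-\rho_j(z(y))$ comes from $j$'s own later departures, and so is negligible by induction. This proves the claim.

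Now let $v$ lie on the backwards induction path of $\Gamma'$. By the claim, $1-\rho_{-j}(v)$ is negligible relative to $1$, so $\int_0^t\rho_{-j}(v)\ge t/2-K$. If $v$ had a second successor $y\in\Gamma'$, Lemma 1 would make $\rho_j(z(y))$ decay exponentially. This contradicts $z(y)\in\Gamma'$.

*(i) implies (ii).* Fix $i$. Let $T_i$ consist of the nodes with $\int_0^\infty\rho_i=\infty$ and $\lim\rho_l>0$ for all $l\ne i$. This is a subtree containing the root, and each of its decision nodes has a successor in it. If a move leads from $T_i$ to $y\notin T_i$, then $\rho_i(y)$ is integrable when the mover is $i$, and $\rho_l(y)\to0$ when the mover is $l\neq i$.

Suppose that $T_i$ branches. Take a last branching node $v$, with owner $j$, and two leaves $z,z'\in T_i$ following it with $u_j(z')>u_j(z)$.

- If $j=i$, then $\rho_{-i}(v)$ has a positive limit and $\delta\to0$. By Lemma 1, $\rho_i(z)$ is integrable.
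- If $j\ne i$, then $\rho_{-j}(v)\ge\rho_i(v)/K$ and $\delta$ is negligible relative to $\rho_i(v)$. By Lemma 1, $\rho_j(z)\to0$.

Both cases contradict $z\in T_i$, so $T_i$ is a path. It contains every leaf with positive limiting probability, and hence is the same path for all $i$. Finally, $\rho_i(y)$ is integrable for every departure $y$ by $i$ from this path. Thus $\Gamma'$ equals this path. ■

**Corollary 1** *If at most two players move along each path of a generic game, then every interior trajectory converges to a Nash equilibrium and its tree $\Gamma'$ is a single path.*

**Proof.** At a node $v$ of player $i$, at most one factor of $\rho_{-i}(v)$ differs from $1$. So no node of $\Gamma'$ is untested. ■

Cressman and Schlag use the case of a single path as a special illustration of their argument. Corollary 1 recovers their theorem and shows that no other case occurs.

## 3 A Counterexample with Three Players

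**Example 1** *Player 1 either stays out, with outcome $R$, or goes in. Player 2 then either ends the game at $L$ or chooses a group $g\in\mathbb Z_3$. Player 3 chooses one of the two indices $k\in\mathbb Z_6$ with $k\equiv g \pmod 3$. A subgame with the shape of a Centipede Game follows, which we call Centipede $k$. In it players 1, 2, 1 and 3 move in turn.*

```
 1 --in--> 2 --g--> 3 --k--> 1 ----> 2 ----> 1 ----> 3 ----> F_k^+
 |         |                 |       |       |       |
 R         L                A_k     B_k     C_k     F_k^-
```

Figure 1: The tree of Example 1, showing one of the six Centipedes.

*The reference payoffs at the 32 leaves are as follows.*

| | $R$ | $L$ | $A_k$ | $B_k$ | $C_k$ | $F_k^+$ | $F_k^-$ |
|---|---|---|---|---|---|---|---|
| player 1 | 0 | −1/100 | 2 | 3 | 1 | 4 | −1 |
| player 2 | 0 | 0 | −1 | 1 | 2 | 0 | 0 |
| player 3 | 0 | 0 | 0 | 1 | −1 | −1 | 1 |

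The ties in the table serve only to simplify the arithmetic. The theorem covers all nearby payoffs, and so an open set of generic games. Backwards induction selects $A_k$ in each Centipede and $R$ in the whole game.

**Theorem 2** *There is an $\eta>0$ with the following property. Take any game on the tree of Example 1 whose payoffs are within $\eta$ of the reference payoffs. Then there is a set of interior initial states, of Hausdorff codimension at most one, whose trajectories satisfy:*

*(i) The probability of each of the twenty outcomes $R,L,A_k,B_k,C_k$ has upper limit $1$. In particular, the trajectory does not converge.*

*(ii) There are arbitrarily late and arbitrarily long time intervals throughout which player 1 can gain more than $1/2$ by deviating. In particular, the trajectory does not converge to the set of Nash equilibria.*

*(iii) The last decision node of each Centipede is an untested node of $\Gamma'$.*

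*(iv) The integral over $[0,t]$ of the probability that player 1 goes in is of exact order $\log t$.*

The mechanism is as follows. When Centipede $k$ is played, the outcome moves from $B_k$ to $C_k$, because player 2 prefers $C_k$. For this to recur, she must somehow return to stopping at $B_k$. She does so while she is avoiding this Centipede, provided that player 1 then plans to continue to its end. Player 1 adopts that plan when $F_k^+$ is likely and drops it when $F_k^+$ is unlikely.

Player 3 strictly prefers $F_k^-$, but she never learns this, because her opponents almost never head for the last node together. Her choice there is instead carried back and forth by its correlation with her choices in the other two groups. These choices in turn keep changing, because she abandons each Centipede once its outcome has become $C_k$.

One difficulty remains. Player 1 revises his plan in an unplayed Centipede exponentially slowly. He gains the necessary time by staying out for a very long period, which nearly halts selection in the other two populations, and then returning. Such delays occur near the boundary between staying out forever and coming back, as in the Chain-Store Game. We will choose the initial state so that every delay has the right length.

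**Corollary 2** *For every $N\ge3$ there is an open set of $N$-player perfect information games without chance moves in which some interior trajectory fails to converge.*

**Proof.** Before the root of Example 1, let each additional player in turn stop or continue. Give her a payoff near $-1$ if she stops and payoffs near $0$ at all later leaves. Her probability of continuing is then increasing. Players 1, 2 and 3 follow the dynamic of Example 1 at a common speed that is bounded away from zero. ■

## 4 Construction of the Trajectories

We first describe a family of states with convenient coordinates. Indices $k$ are read modulo 6.

- Player 1 goes in with probability $x$. Given this, he chooses independently in each Centipede to stop at $A_k$, to stop at $C_k$, or never to stop, with probabilities $a_k,c_k,f_k$.
- Player 2 chooses $L$ with probability $q_L$ and group $g$ with probability $q_g$. We write $q_k$ for the probability of the group of $k$. Given the group, she stops at $B_k$ with probability $b_k=1-\bar b_k$, independently in its two Centipedes.
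- Player 3 chooses $k$ with probability $r_k=1-r_{k+3}$, independently across groups. Given the set $M$ of her three chosen indices, she chooses signs $e_k=\pm1$ for $k\in M$ independently. The probability of $e_k=+1$ is $4/5$ if both $k-1$ and $k+1$ lie in $M$, and $1/5$ otherwise.

Call an interior state of this form *structured*. Its coordinates are $h=-\log(1-x)>0$ and

$$X_k=\log\frac{c_k}{a_k},\quad Y_k=\log\frac{f_k}{c_k},\quad U_k=\log\frac{b_k}{\bar b_k},\quad V_k=\log\frac{r_k}{r_{k+3}},\quad W_g=\log\frac{q_g}{q_L}.$$

These can be chosen freely, subject to $V_{k+3}=-V_k$. At the reference payoffs, the last node of Centipede $k$ is worth

$$\Phi_k=3r_{k-1}r_{k+1}$$

to player 1.

Fix payoffs within $\eta$ of the reference payoffs, and fix numbers $\zeta_i(s)$ with $|\zeta_i(s)|\le\eta$. We consider initial states $p_i(s)\propto\hat p_i(s)e^{\zeta_i(s)}$ with $\hat p$ structured. Constants in $O(\cdot)$ are absolute.

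**Lemma 2** *The trajectory from such a state can be written as*

$$p_i\propto\hat p_i\,e^{\zeta_i}\quad(i=1,2),\qquad p_3\propto\hat p_3\exp\Big(\zeta_3+\sum_{k\in M}e_kd_k\Big),$$

*where $\hat p(t)$ is structured and $d_k(0)=0$. Both $\hat p$ and $d$ depend continuously on time and the initial state. Let all coordinates refer to $\hat p(t)$, and let a prime denote differentiation with respect to $\tau=\int x\,dt$. As long as all $|d_k|\le\eta$,*

$$\dot X_k=q_kr_k\,[\,2b_k-1+O(\eta)\,],\qquad \dot Y_k=q_kr_k\bar b_k\,[\,\Phi_k-1+O(\eta)\,], \tag{2}$$

$$U_k'=r_k\,[\,f_k-c_k+O(\eta)(c_k+f_k)\,], \tag{3}$$

$$V_k'=q_k\,[\,w_k-w_{k+3}+O(\eta)\,],\quad\text{where } w_k=(1-a_k)b_k-c_k\bar b_k, \tag{4}$$

$$W_g'=\sum_{k\equiv g}r_k\,[\,-a_k+(1-a_k)b_k+2c_k\bar b_k\,]+O(\eta), \tag{5}$$

$$h'=-\frac{q_L}{100}+\sum_kq_kr_k\,[\,2a_k+3(1-a_k)b_k+(c_k+\Phi_kf_k)\bar b_k\,]+O(\eta), \tag{6}$$

$$|d_k'|\le2q_kf_k\bar b_k. \tag{7}$$

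*For arbitrary $d_k$, we still have $W_g'=O(1)$ and $h'=-\frac1{100}+O(\eta)+O(1-q_L)$.*

**Proof.** (in Appendix A)

Note that (2) is in real time, whereas (3)–(7) are in $\tau$-time.

We now describe the position to which the trajectory will return after each round, with all indices shifted by one. Put $\theta=10^{-5}$.

**Definition 2** *A trajectory is 0-ready at a given time, with scale $S=-W_1$ and slope $\sigma=(f_1-a_1)/(f_1+a_1)$, if:*

*(R1) $W_0=0$, $\ -2S\le W_2\le-S/2$, $\ 0.4S\le U_0\le0.6S$, and $1/4\le h\le S$.*

*(R2) $\theta^{6-k}S\le V_k\le S$ for $k=0,1,2$, and $\theta^{6-k}S\le-U_k\le S$ for $k=1,\dots,5$.*

*(R3) $X_0\ge S^2$ and $Y_0\le-S$. Moreover, $X_k\le-\theta^{6-k}S$ for $k=1,2,3$, and $Y_k\le-\theta^{6-k}S$ for $k=2,\dots,5$.*

*(R4) $|X_k|,|Y_k|\le e^{2S}$ and $|d_k|\le\eta-1/S$ for all $k$.*

*(R5) $1/2000\le\sigma\le1/100$.*

*It is $n$-ready if the same holds with all subscripts raised by $n$. A continuous family of initial states, indexed by a compact interval $I$, is $n$-ready if its members are $n$-ready at times $t_n$ that vary continuously over $I$, and the slopes at the two ends of $I$ are $1/2000$ and $1/100$ in some order.*

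At a 0-ready time, player 2 is just entering Centipede 0, where she plans to stop at $B_0$. In Centipede 1, slightly more than half of player 1's entrants plan to continue to the end. The slope determines how soon this will draw player 2 there.

**Lemma 3** *There are $\eta_0>0$ and $S_0$ such that the following holds for $\eta\le\eta_0$. Every $n$-ready family with scales at least $S_0$ has an $(n+1)$-ready subfamily. For each member of the subfamily, with old scale $S$ and new scale $S^+$:*

*(a) $100S\le S^+\le4003S$ and $e^{0.9S^+}\le t_{n+1}-t_n\le e^{1.2S^+}$. Between $t_n$ and $t_{n+1}$, $\tau$ increases by an amount in $[S^+/2,S^+]$.*

*(b) Each of $B_n,C_n,A_{n+3},L$ has probability at least $1-1/S$ throughout a subinterval of $[t_n,t_{n+1}]$ of length $S/4$. On the second of these subintervals, $xf_{n+1}\ge1/3$. At some time in $[t_n,t_{n+1}]$, $R$ has probability at least $1-1/S$.*

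*(c) $\int_{t_n}^{t_{n+1}}x\,q_kf_k\bar b_k\,dt\le1/(4S)$ for all $k$.*

**Proof.** (in Appendix A)

**Proof.** (of Theorem 2) Take $\eta=\min\{\eta_0,1/10\}$ and a large $S\ge\max\{S_0,1/\eta\}$. Set

$$h=1,\quad W_0=0,\quad W_1=W_2=-S,\quad V_0=V_1=V_2=S,$$

$$U_0=S/2,\quad X_0=S^2,\quad Y_1=S+2\operatorname{artanh}\sigma,$$

and let all other $U_k,X_k,Y_k$ equal $-S$. As $\sigma$ runs through $I_0=[1/2000,1/100]$, this gives a family that is 0-ready at time $0$.

Lemma 3 yields nested compact intervals $I_0\supset I_1\supset\cdots$. The trajectory belonging to a point of their intersection is $n$-ready at a time $t_n$ for every $n$, with scales $S_n\ge100^nS$.

Part (i) follows from (b). While $C_n$ has probability near $1$, player 1 earns about $1$ and could earn about $2$ by stopping at $A_n$. This gives (ii).

Let $v_k$ be the last decision node of Centipede $k$. Up to bounded factors, $\rho_1(v_k)=xf_k$ and $\rho_2(v_k)=q_k\bar b_k$. Also $\rho_i(v_k)=\rho_i(C_k)$ for $i=2,3$. By (b), all three functions $\rho_i(v_k)$ have infinite integrals. By (c), $\rho_1(v_k)\rho_2(v_k)$ is integrable. This is (iii).

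For $n\ge1$ and $t\in[t_n,t_{n+1}]$, (a) shows that both $\tau(t)$ and $\log t$ lie between positive constant multiples of $S_n$. This is (iv).

Finally, use log frequency ratios to identify the interior of the state space smoothly with $\mathbb R^D$. The structured initial states above form a smooth arc $\beta(I_0)$, and $\zeta$ acts by translation. Let $E$ be the set of initial states satisfying (i)–(iv). We have shown that $\beta(I_0)+\zeta$ meets $E$ for every small $\zeta$. So the Lipschitz map $(p,\sigma)\mapsto p-\beta(\sigma)$ sends $E\times I_0$ onto a set with nonempty interior. Hence $D\le\dim_H(E\times I_0)\le\dim_HE+1$. ■

**Remark 1** *The correlation in player 3's choices can be made arbitrarily weak if the game is adjusted. For $0<\kappa<1/2$, replace $4/5$ and $1/5$ by $1/2\pm\kappa$, and give player 1 the reference payoffs $3/2\pm3/(4\kappa)$ at $F_k^\pm$. Then $\Phi_k$ is unchanged, and the same proof applies with constants that depend on $\kappa$.*

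## 5 Discussion

Cressman and Schlag showed that evolution need not single out the backwards induction outcome, while retaining the conclusion that it reaches some Nash equilibrium. With three players this conclusion is lost as well. In their terminology, the set of all Nash equilibria need not be globally interior attracting, even generically.

Theorem 1 locates the reason. With two players, a node towards which everyone keeps playing is eventually subjected to selection. With three, two players can keep reacting to the behavior at a node in turn, while its owner faces only a finite total amount of selection there.

The counterexample has limits. By Theorem 2(iv), its excursions occupy a vanishing fraction of time, in keeping with Xu's result for approximate best responses. We do not know whether non-convergence can occur from a set of initial states of positive measure in a generic game. Nor do we know whether it can occur when each player's choices at different nodes are initially independent.

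## 6 References

Chamberland, M., and Cressman, R. (2000). "An Example of Dynamic (In)Consistency in Symmetric Extensive Form Evolutionary Games," *Games Econ. Beh.* **30**, 319–326.

Cressman, R. (2003). *Evolutionary Dynamics and Extensive Form Games.* MIT Press, Cambridge, Mass.

Cressman, R., and Schlag, K.H. (1995). "The Dynamic (In)Stability of Backwards Induction," Disc. Paper **B-347**, University of Bonn. Revised version in *J. Econ. Theory* **83** (1998), 260–285. Our references are to the discussion paper.

Gaunersdorfer, A., and Hofbauer, J. (1995). "Fictitious Play, Shapley Polygons, and the Replicator Equation," *Games Econ. Beh.* **11**, 279–303.

Hart, S. (2002). "Evolutionary Dynamics and Backward Induction," *Games Econ. Beh.* **41**, 227–264.

Hofbauer, J., Sorin, S., and Viossat, Y. (2009). "Time Average Replicator and Best-Reply Dynamics," *Math. Oper. Res.* **34**, 263–269.

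Le Roux, S., and Pauly, A. (2019). "A Semi-Potential for Finite and Infinite Games in Extensive Form," *Dynamic Games and Applications*, doi:10.1007/s13235-019-00301-7.

Maynard Smith, J., and Haigh, J. (1974). "The Hitch-Hiking Effect of a Favourable Gene," *Genet. Res.* **23**, 23–35.

Xu, Z. (2016). "Convergence of Best-Response Dynamics in Extensive-Form Games," *J. Econ. Theory* **162**, 21–54.

## A The Proofs

**Proof.** (of Lemma 2) By (1), $p_i(s,t)$ is proportional to $p_i(s,0)\exp\int_0^tu_i(s,p_{-i})$.

Among the strategies of player 1 that go in, the payoff is a sum of terms each depending on the plan in one Centipede. The same holds among the strategies of player 2 that choose a given group. Multiplication by exponentials of such sums preserves the structured form.

Up to a common term, the payoff of a strategy of player 3 is $\sum_{k\in M}(\alpha_k+e_k\dot d_k)$. Here $\alpha_k$ is her payoff from Centipede $k$ with the two payoffs at $F_k^\pm$ replaced by their mean, and

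$$\dot d_k=\tfrac12\,\rho_{-3}(F_k^+)\,[\,u_3(F_k^+)-u_3(F_k^-)\,].$$

Multiplication by $\prod_{k\in M}\exp\int\alpha_k$ changes only the $r_k$. This gives the representation and its continuity.

Thus $\hat p_i$ obeys the replicator equation for payoffs computed against the actual opponents, with player 3 using the $\alpha_k$. If all $|d_k|\le\eta$, each actual frequency is $1+O(\eta)$ times its structured counterpart. A leaf $z$ therefore contributes $\hat\rho_{-i}(z)[u_i^0(z)+O(\eta)]$ to the payoff of each strategy of $i$ consistent with it. Here $u^0$ is the reference payoff, with $u_3^0(F_k^\pm)$ read as $0$. For example,

$$\dot X_k=q_kr_k[\,3b_k+\bar b_k-2+O(\eta)\,],$$

$$\dot U_k=xr_k[\,(c_k+f_k)-2c_k+O(\eta)(c_k+f_k)\,].$$

The remaining formulas follow from the payoff table in the same way. For (6), note that $\dot h$ is $x$ times the payoff advantage of going in. The last sentence of the lemma uses only the bounds on $\zeta_1$ and $\zeta_2$. ■

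**Proof.** (of Lemma 3) The construction is invariant under shifting indices, so take $n=0$. Measure $\tau$ from $t_0$.

We write $o(1)$ for a quantity that tends to zero as $S\to\infty$ and $\eta\to0$, uniformly over all payoffs, $\zeta$ and ready states under consideration. A quantity is *tiny* if it is uniformly $O(S^{-j})$ for every $j$. We make finitely many requirements that $S$ be large and $\eta$ small, and these determine $S_0$ and $\eta_0$.

*Step 1: The first stage.* Follow one member of the family until the first of the events

$$W_1=-\sqrt S,\qquad h=\tfrac18,\qquad \tau=5000S,\qquad W_2=-S/4,\qquad \max_k|d_k|=\eta .$$

During this stage $x>1/10$, so the stage lasts $O(S)$ in real time. Both $q_1$ and $q_2$ are tiny. By (2) and (4), the variables $V_1,V_2$, and $X_k,Y_k$ for $k=1,2,4,5$, change by tiny amounts.

Hence $r_4$ and $r_5$ are tiny, and so are $\Phi_0,\Phi_3,\Phi_4,\Phi_5$. By (2), $Y_0,Y_3,Y_4,Y_5$ do not increase. In particular $f_3$ is tiny. Since $U_3'\le2f_3$, also $b_3$ is tiny, and so $X_3$ does not increase. Moreover $X_0\ge S^2-O(S)$. With $\lambda=(1+\sigma)/2$, we have, up to tiny terms,

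$$c_0=a_2=a_3=1,\qquad f_1=\lambda,\qquad a_1=1-\lambda. \tag{8}$$

By (3), $U_2,\dots,U_5$ change by tiny amounts. Every product $q_kf_k\bar b_k$ is tiny, so by (7) and (R4) the fifth event does not occur. By (5), $W_2'=-1+o(1)$, so the fourth does not occur.

Next, (3), (5) and (8) give $U_1'=\lambda+o(1)$ and $W_1'=\sigma-\lambda\bar b_1+o(1)$. Let $-mS$ be the initial value of $U_1$, where $0<m\le1$. Integration gives

$$U_1=\lambda\tau-mS+o(S),\qquad W_1=-S+\sigma\tau-\min\{\lambda\tau,mS\}+o(S).$$

So, unless the second event comes earlier, the first event occurs at

$$\tau_1=(1+m)S/\sigma+o(S). \tag{9}$$

The leading term lies in $[100S,4000S]$. Hence the third event does not occur either.

*Step 2: The outcomes played.* During the first stage, (3)–(6) and (8) give

$$U_0'=-r_0+o(1),\qquad V_0'=q_0(2b_0-1)+o(1),$$

$$W_0'=r_0(2-b_0)-(1-r_0)+o(1),$$

$$h'=q_0\,[\,r_0(1+2b_0)+2(1-r_0)\,]-(1-q_0)/100+o(1).$$

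Up to tiny terms, $b_0,r_0,q_0$ are the logistic functions of $U_0,V_0,W_0$. Each is therefore within a tiny amount of $0$ or $1$ when its variable lies outside $J=[-\sqrt S,\sqrt S]$.

Let $uS$ and $vS$ be the initial values of $U_0$ and $V_0$, so $0.4\le u\le0.6$ and $\theta^6\le v\le1$. At first $W_0$ leaves $J$ upwards at speed $1+o(1)$. Then $U_0$, $V_0$ and $W_0$ cross $J$ downwards, in this order. The crossings separate four phases, with derivatives as follows up to $o(1)$.

| outcome | $\tau$-length, up to $o(S)$ | $U_0'$ | $V_0'$ | $W_0'$ | $h'$ |
|---|---|---|---|---|---|
| $B_0$ | $uS$ | −1 | 1 | 1 | 3 |
| $C_0$ | $(u+v)S$ | −1 | −1 | 2 | 1 |
| $A_3$ | $(3u+2v)S$ | 0 | −1 | −1 | 2 |
| $L$ | rest of the stage | 0 | 0 | −1 | −1/100 |

The table is verified row by row. At each crossing, the other two variables exceed $S/3$ in absolute value and the crossing variable has derivative $-1+o(1)$. So each crossing takes $O(\sqrt S)$, and all accumulated errors are $o(S)$.

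The first three phases take at most $6S+o(S)$, and $h$ increases during them. They are therefore completed before the stage ends. In each phase the stated outcome has probability $1$ up to a tiny term, both under $\hat p$ and under $p$.

At the start of the last phase, $h=h(t_0)+(10u+5v)S+o(S)$, which lies between $4S-o(S)$ and $12S+o(S)$. So, unless $W_1$ reaches $-\sqrt S$ earlier, the event $h=1/8$ occurs at a $\tau$-time in $[400S,1210S]$. Comparison with (9) shows:

- If $\sigma=1/100$, the stage ends with $W_1=-\sqrt S$ and $h\ge S$.
- If $\sigma=1/2000$, the stage ends with $h=1/8$.

Suppose that the stage ends with $h=1/8$, for any value of $\sigma$. At that time all $W_g\le-\sqrt S$. By the last sentence of Lemma 2, during the next 25 units of $\tau$ we have $W_g\le-\sqrt S+O(1)$ and $h'\le-1/200$. Since $h$ is always positive, $\tau$ never advances by 25 units. So in this case $W_1$ never reaches $0$.

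In the remaining case the stage ends at $\tau_1$, with $h\le 12S+o(S)$ and, up to $o(S)$,

$$\begin{gathered}W_2=W_2(t_0)-\tau_1,\qquad W_0=(5u+3v)S-\tau_1,\qquad U_1=\lambda\tau_1-mS,\\ U_0=-(u+v)S,\qquad V_3=(3u+2v)S.\end{gathered}\tag{10}$$

*Step 3: The second stage.* In this remaining case, continue until $W_1=0$, which may take forever in real time. Provisionally, also stop if $\tau$ advances by $5000\sqrt S$ or if some $|d_k|$ reaches $\eta$.

In this stage $h$ and all $U_k,V_k,W_g$ change by $O(\sqrt S)$. Hence $q_0,q_2,r_0,r_4,r_5,\bar b_1$ and all $b_k$ with $k\ne1$ are tiny. It follows that $3-\Phi_2$ and all $\Phi_k$ with $k\ne2$ are tiny. Equation (2) becomes

$$\begin{aligned}\dot X_1&=(1+o(1))\,q_1r_1, &\qquad \dot X_k&=-(1+o(1))\,q_kr_k\quad(k\ne1),\\ \dot Y_2&=(2+o(1))\,q_2r_2, &\qquad \dot Y_k&=-(1+o(1))\,q_kr_k\bar b_k\quad(k\ne2).\end{aligned}\tag{11}$$

In particular $X_1+Y_1=\log(f_1/a_1)$ increases, so $a_1\le1-\lambda+o(1)$. By (5), $W_1'=1-2a_1+o(1)\geq\sigma-o(1)$, and therefore

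$$1/4000\le W_1'\le2. \tag{12}$$

So $\tau$ advances by at most $4000\sqrt S$. Each product $q_kf_k\bar b_k$ is again tiny: use $\bar b_1$ for $k=1$, use $f_4\le e^{Y_4}$ for $k=4$, and use $q_k$ otherwise. Thus neither provisional stop occurs. These estimates hold however long the stage lasts in real time.

Let $Z=X_2+Y_2=\log(f_2/a_2)$, so that the next slope is $\tanh(Z/2)$. At the start of the second stage, $-3e^{2S}\le Z\le-\theta^4S$. Let $-S^*$ be the value of $W_2$ at that time. Since $q_L\ge1/3$, (11) gives

$$\dot Z=e^{-S^*+O(\sqrt S)} \tag{13}$$

throughout the stage.

*Step 4: Choice of the subfamily.* Let $P\subset I$ be the set of members for which $W_1$ reaches $0$ at a finite first time $t_1>t_0$. By (12) the crossing is transversal. So $P$ is open in $I$, and $t_1$ is continuous on $P$.

The end of $I$ with $\sigma=1/2000$ is not in $P$. At the end with $\sigma=1/100$, we have $h\ge S/2$ throughout the second stage, which then lasts $O(\sqrt S)$ in real time. So this end is in $P$, and it has $Z(t_1)<0$.

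Move from this end towards the first point of $I$ outside $P$. Then $t_1\to\infty$, since otherwise continuity would put that point in $P$. The scale, the number $S^*$ and the duration of the first stage are bounded over the compact interval $I$. Hence the duration of the second stage tends to infinity, and by (13) so does $Z(t_1)$.

The continuous function $\tanh(Z(t_1)/2)$ thus passes from a negative value to values near $1$. Choose a compact subinterval on which it stays in $[1/2000,1/100]$ and takes these two values at the ends. This is the subfamily, and (R5) holds on it.

*Step 5: The subfamily is 1-ready.* Put $S^+=-W_2(t_1)=S^*+O(\sqrt S)$. By (9) and (10),

$$100S\le S^+\le4003S,\qquad\text{so that}\qquad\theta S^+\le S/20. \tag{14}$$

Let $T$ be the real duration of the second stage. During it, $Z$ rises by an amount in $[1,4e^{2S}]$. So (13) gives

$$e^{0.9S^+}\le T\le e^{1.1S^+}. \tag{15}$$

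For (R1), the bounds on $W_0$ and $U_1$ and the bound $h\le S^+$ follow from (10) and (14). While $W_1$ rises from $-1$ to $0$, we have $q_1>0.26$, and so $h'\ge1/2$ by (6). By (12) this takes at least $1/2$ in $\tau$-time. Hence $h(t_1)\ge1/4$.

For (R2), the variables $V_1,V_2,U_2,\dots,U_5$ have changed by $O(\sqrt S)$ since $t_0$. The lower bound required of each now carries one more factor $\theta$, so it holds by (14). The upper bounds hold since $S^+\geq100S$. The bounds on $V_3$ and $U_0$ follow from (10) and (14).

For (R3), the variables $X_2,X_3,Y_3,Y_4,Y_5,Y_0$ have increased by at most tiny amounts, so their bounds also follow from (14). It remains to treat $X_1$, $Y_1$ and $X_4$. Throughout the second stage,

$$q_1\ge\tfrac13e^{-\sqrt S},\qquad r_1\ge\tfrac12,\qquad \bar b_1\ge\tfrac12e^{-0.6S^+},\qquad r_4\ge e^{-2S}.$$

By (11), $X_1$ rises and $Y_1,X_4$ fall at rates of at least $e^{-0.7S^+}$. By (15), each moves by at least $e^{0.2S^+}$. Each started the stage with absolute value at most $2e^{2S}\le2e^{0.02S^+}$. Hence $X_1\ge(S^+)^2$ and $Y_1,X_4\le-S^+$.

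For (R4), all $|X_k|$ and $|Y_k|$ are at most $e^{2S}+O(S+T)\le e^{2S^+}$. The products $q_kf_k\bar b_k$ were tiny over a $\tau$-interval of length $O(S)$, which proves (c). By (7),

$$|d_k(t_1)|\le\eta-\frac1S+\frac1{2S}\le\eta-\frac1{S^+}.$$

Finally, (a) follows from (10), (14) and (15). The statements in (b) about $B_0,C_0,A_3,L$ and $xf_1$ follow from Step 2 and (8). The average of $x$ over the second stage is at most $4000\sqrt S/T$, which is tiny. This proves the statement about $R$. ■
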